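# Auditing Contribution in Misinformation Mitigation: A Square-Root Law for Weighted Cascades

Claude

*Autonomous unpublished manuscript*

A social network provider that hires influencers to counter misinformation sees who shared what and when, but not who informed whom. Wang et al. (SIGMOD 2026) therefore pay each influencer its *expected* Shapley contribution given the visible data. We ask how much private data it takes to recover the contribution that was actually *realized*. An *audit* of a user reveals which neighbors informed that user. The goal is to estimate the contribution of each influencer $s$ within $\pm\epsilon b_s$, where $b_s$ is the upper bound that Wang et al. derive from the visible data.

We prove that, on every weighted cascade network with $n$ users and $k$ influencers, $O(\epsilon^{-1}\sqrt{kn}\,\ln^{3/2}n)$ audits suffice for constant confidence, in expectation over the diffusion and the sampling. No assumption on degrees, depth or symmetry is needed. We also prove that some such networks require $\Omega(\epsilon^{-1}\sqrt{kn})$ adaptive audits, provided that $k\ge2$, $\epsilon$ is below an absolute constant, and $n$ exceeds a constant multiple of $k/\epsilon^2$. With unrestricted edge probabilities, $\Omega(n)$ audits can be necessary.

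CCS Concepts: • **Theory of computation → Social networks**.

Additional Key Words and Phrases: Misinformation Mitigation; Query Complexity; Critical Percolation

## 1 Introduction

Providers of online social networks can limit misinformation by recruiting influencers to start a competing truth campaign [3]. Afterward, the influencers must be paid. Wang et al. [14] split the credit for each protected user equally among the influencers whose messages reached that user, and showed that this rule is a Shapley value. The rule depends on the edges along which the messages traveled, and these are private. Their *mitigation contribution allocation* (MCA) problem therefore averages the contribution over all cascades that agree with the public statuses and timestamps.

This average can be far from what happened. Suppose that all credit flows through one user, whom each of two influencers reaches with probability $1/2$. MCA pays them equally, although with conditional probability $2/3$ one of them earned everything. No further computation removes this error, but opening the records of that one user does.

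This leads to our question: *how many users must disclose their records before the realized contributions are known?* An audit of a user reveals the neighbors from whom that user received a campaign. We seek to estimate the realized contributions with as few audits as possible. Our main setting is the weighted cascade model [8], which Wang et al. use for their datasets without action logs.

**Challenges.** A natural approach is to sample a few protected users and trace their messages back to the seeds. Two obstacles arise in analyzing it.

- *Challenge I: Activated users have atypical histories.* A backward search from a fixed user is dominated by a critical branching process and usually ends quickly. The users we trace, however, are selected because the cascade reached them, which may be a very unlikely event.
- *Challenge II: An auditor need not trace.* Timestamps already constrain the cascade, and audits can be chosen adaptively anywhere in the network. A lower bound must exclude every way of using this freedom.

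**Our solution.** We bound the histories of all sets of users simultaneously. In any weighted cascade network, the most expensive set of $r$ activated users can be traced with $O(\sqrt{rn}\,\ln^{3/2}n)$ audits in expectation (Theorem 3.1). The proof uses a supermartingale to show that long, separated branches of a cascade must each activate many users of their own. Combining tracing with sampling gives the algorithm Audit-App (Theorem 4.1). We then construct networks on which every adaptive strategy needs as many audits, up to a factor $O(\ln^{3/2}n)$ (Theorem 5.1).

**Contributions.** All our results are theoretical.

- We formulate the problem of auditing realized mitigation contributions.
- For weighted cascade networks with $k$ influencers, we solve it at constant confidence with $O(\epsilon^{-1}\sqrt{kn}\,\ln^{3/2}n)$ expected audits. The error is an $\epsilon$ fraction of each contribution's public upper bound.
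- We prove a lower bound of $\Omega(\epsilon^{-1}\sqrt{kn})$ for $k\ge2$, small $\epsilon$, and $n$ at least a constant multiple of $k/\epsilon^2$.

**Roadmap.** Section 2 states the problem. Section 3 analyzes tracing, and Section 4 presents Audit-App. Section 5 proves the lower bound. Section 6 discusses earlier work, and Section 7 concludes.

*Table 1. Frequently used notations*

| Notation | Description |
|---|---|
| $n,\ n_{\mathcal T},\ k$ | the numbers of nodes, activated nodes and truth seeds |
| $\omega,\ \mathcal T$ | the realized cascade and its node-level observation |
| $P_\omega(v)$ | the parents of $v$ in $\omega$, revealed by an audit |
| $\sigma_\omega(s,v),\ \sigma_\omega(s)$ | the credit of seed $s$ for node $v$, and its total |
| $C_s,\ b_s$ | the candidates of $s$, and the public upper bound on $\sigma_\omega(s)$ |

## 2 Preliminaries

A network is a directed graph $G=(V,E)$ with $n\ge3$ nodes and a probability $p(u,v)\in(0,1]$ on each edge. Disjoint seed sets $S_M$ and $S_T$, fixed before the diffusion, start the misinformation campaign $M$ and the truth campaign $T$. Let $k=|S_T|$. All constants hidden in asymptotic notation are absolute.

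### 2.1 Competitive Information Diffusion

**Diffusion model.** We use the competitive independent cascade model of [3, 14] in live-edge form. Each edge is *live* with its probability, and each node has a random tie-breaking label in $\{M,T\}$. All these choices are independent.

A node $v$ is *activated* if a live path leads to it from a seed. Its timestamp $t(v)$ is the length of a shortest such path. The *parents* of an activated non-seed node are

$$P_\omega(v)=\{u:\langle u,v\rangle\text{ is live and }t(u)=t(v)-1\}.$$

If its parents all carry the same campaign, $v$ adopts it. Otherwise $v$ adopts its label. The *cascade* $\omega$ consists of the activated nodes, their campaigns and the parent edges.

*Definition 2.1 (Normalized Network).* A network is *normalized* if the incoming probabilities of each node sum to at most $1$, and every probability is either at most $1/2$ or equal to $1$. A node whose only incoming edge has probability $1$ is a *relay*.

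A *weighted cascade* network sets $p(u,v)$ to the reciprocal of the in-degree of $v$. Every such network is normalized.

**Observation.** The observation $\mathcal T$ lists the $n_{\mathcal T}$ activated nodes with their campaigns and timestamps. The graph $G[\mathcal T]$ consists of these nodes and all edges $\langle u,v\rangle\in E$ with $t(u)=t(v)-1$. We will use the factorization behind the sampler of [14, Section 3].

**Lemma 2.2.** *Given $\mathcal T$, the parent sets of distinct nodes are independent. If the incoming neighbors of an activated non-seed node $v$ in $G[\mathcal T]$ all carry one campaign, then $P_\omega(v)$ is obtained by keeping each such neighbor $u$ independently with probability $p(u,v)$ and conditioning on a nonempty result.*

*Proof.* By induction on time, the observation equals $\mathcal T$ exactly when every node behaves as $\mathcal T$ prescribes, given the prescribed behavior of its incoming neighbors. Each of these conditions involves only the incoming edges and label of one node. For the node $v$ in the statement, the only condition on its incoming edges in $G[\mathcal T]$ is that one of them is live. □

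### 2.2 Mitigation Contribution

We follow the definitions of [14], as implemented in its Algorithms 1 and 5. Fix rewards $\Delta>\Lambda\ge0$. The value $\rho^v_\omega$ is $\Delta$ if $v$ adopts $T$, is $\Lambda$ if $v$ adopts $M$ but has a parent carrying $T$, and is $0$ otherwise.

A *truth path* is a path whose nodes, except possibly the last, carry $T$. Let $M_\omega(v)$ be the set of truth seeds with a truth path to $v$ in $\omega$. Let $R_\omega(S_M)$ be the set of non-seed nodes reachable from $S_M$ in $\omega$. The credit and contribution of $s\in S_T$ are

$$\sigma_\omega(s,v)=\begin{cases}\rho^v_\omega/|M_\omega(v)|&\text{if }v\in R_\omega(S_M)\text{ and }s\in M_\omega(v),\\0&\text{otherwise,}\end{cases}\qquad \sigma_\omega(s)=\sum_v\sigma_\omega(s,v).$$

The set $C_s$ of *candidates* of $s$ consists of the non-seed nodes that, in $G[\mathcal T]$, are reachable both from $S_M$ and by a truth path from $s$. Put $w_v=\Delta$ if $v$ adopts $T$ and $w_v=\Lambda$ if it adopts $M$. Only candidates yield credit, and $\sigma_\omega(s,v)\le w_v$. Hence

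$$0\le\sigma_\omega(s)\le b_s:=\sum_{v\in C_s}w_v.$$

### 2.3 Problem Definition

**Problem statement.** A diffusion is run once. An algorithm receives the network, the seeds and $\mathcal T$. It may adaptively *audit* activated non-seed nodes, and an audit of $v$ returns $P_\omega(v)$. Given $\epsilon,\delta\in(0,1)$, the *contribution auditing* problem asks for estimates satisfying

$$\Pr\big[\,|\hat\sigma(s)-\sigma_\omega(s)|\le\epsilon b_s\,\big]\ge1-\delta\qquad\text{for each }s\in S_T. \tag{1}$$

The cost is the expected number of audits. Probability and expectation refer to both the diffusion and the algorithm's coins.

Some restriction on the edge probabilities is needed for a sublinear cost.

*Example 2.3.* Take paths $s,u_1,\dots,u_{2h}$ and $x_0,\dots,x_{h-1}$ with edges of probability $1$, where $s$ is the truth seed and $x_0$ the misinformation seed. For $1\le i\le h$, add a cross edge $\langle x_{i-1},u_i\rangle$ of probability $\eta=1-2^{-1/h}\le1/h$. Let all ties favor $T$.

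The observation is always the same, and $b_s=2h\Delta$. With probability $1/2$ no cross edge is live and $\sigma_\omega(s)=0$. Otherwise $\sigma_\omega(s)>h\Delta$. For $\epsilon\le1/4$, the output that an algorithm would give if it found no live cross edge is thus correct with probability at most $1/2$. An algorithm of cost $B$ finds such an edge with probability at most $\eta B$. Achieving $\delta=1/3$ therefore requires $B\ge h/6=\Omega(n)$.

## 3 Ancestry Tracing

### 3.1 Motivation and General Idea

The credits for a node depend only on its ancestors in $\omega$. We bound the number of ancestors that need an audit in two steps, described here without logarithmic factors.

First, a backward ball of radius $\ell$ may contain $\ell^2$ non-relay nodes, but only $\ell^{3/2}$ of them can be activated. Second, the ancestors at distance about $\ell$ from any target set can be covered by $n/\ell^3$ such balls. For $r$ targets and a cutoff $L$, the total is $rL^{3/2}+n/L^{3/2}$. The best choice of $L$ gives $\sqrt{rn}$.

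### 3.2 Detailed Implementation

**Algorithm 1: Trace$(U)$**

*Input:* A set $U$ of activated nodes.
*Output:* $\sigma_\omega(s,v)$ for all $s\in S_T$ and $v\in U$.

1. Put the nodes of $U$ in a queue.
2. While the queue is nonempty, remove a node $v$. If $v$ is not a seed:
   - If $v$ has just one incoming neighbor in $G[\mathcal T]$, record it as the only parent. Otherwise audit $v$.
   - Enqueue the parents of $v$ that have never been enqueued.
3. Compute the credits from $\mathcal T$ and the recorded parent sets.

The output is exact, because every path of $\omega$ ending in $U$ is recorded. Let $\mathrm{cost}(U)$ be the number of audits made.

### 3.3 Theoretical Analysis

In the following theorem, $U$ ranges over sets of activated nodes and may depend on the entire diffusion.

**Theorem 3.1.** *In every normalized network:*

*(a) For every $r\ge1$, $\ \mathbb E\big[\max_{|U|\le r}\mathrm{cost}(U)\big]=O(\sqrt{rn}\,\ln^{3/2}n)$.*

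*(b) With probability at least $1-6n^{-3}$, every $U$ satisfies $\mathrm{cost}(U)=O(|U|^{1/4}\,n_{\mathcal T}^{3/4}\ln^{7/4}n)$.*

**Removing relays.** From a node $u$, follow incoming edges backward as long as the current node is a non-seed relay. Call the stopping node $\mathrm{root}(u)$. If the walk never stops, then $u$ is never activated and we delete it.

Define a directed multigraph $H$, with loops allowed, on the seeds and non-relays. Each edge $\langle u,v\rangle$ into a non-seed non-relay becomes an edge from $\mathrm{root}(u)$ to $v$, with the same probability and state. Then:

- The edges $e$ of $H$ are independent and have probabilities $p_e\le1/2$. The incoming probabilities of each node sum to at most $1$, and seeds have no incoming edges.
- A node of $H$ is activated exactly when it has a live path in $H$ from a seed.
- Every node audited by Trace$(U)$ is an activated node of $H$ with a live path in $H$ to $\mathrm{root}(U)$.

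For the rest of this section we work in $H$. Let $\mathrm{dist}$ denote directed distance along live edges, and put $B(v,\ell)=\{u:\mathrm{dist}(u,v)\le\ell\}$. Call $v$ *$\ell$-deep* if $\ell\le\mathrm{dist}(u,v)<\infty$ for some $u$. Throughout, $\ell$ is a positive integer.

**Backward balls.** Consider the tree of all walks ending at $v$, in which a child is obtained by prepending an edge $e$. Keep each child independently with probability $p_e$, and let $\Gamma(v)$ be the component of the root.

A backward breadth-first search (BFS) from $v$ along live edges inspects each edge at most once. Its tree can therefore be coupled to be a rooted subtree of $\Gamma(v)$: use the actual edge states to extend walks of the BFS tree, and fresh coins to extend all other walks.

**Lemma 3.2.** *The tree $\Gamma(v)$ has height at least $\ell$ with probability at most $4/\ell$. Consequently, $v$ is $\ell$-deep with probability at most $4/\ell$.*

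*Proof.* Let $q_\ell$ be the maximum of the first probability over $v$. Since $2p_e\le1$, Bernoulli's inequality gives $1-p_eq\ge(1-q/2)^{2p_e}$ for $q\in[0,1]$. Multiplying over the incoming edges of the root yields

$$q_{\ell+1}\le1-(1-q_\ell/2)^2=q_\ell-q_\ell^2/4.$$

Thus $1/q_{\ell+1}\ge1/q_\ell+1/4$ whenever $q_{\ell+1}>0$, which proves the first claim. The coupling gives the second. □

**Lemma 3.3.** *With probability at least $1-4n^{-3}$, every ball $B(v,\ell)$ contains at most $400\,\ell^{3/2}\ln n$ activated nodes.*

*Proof.* It suffices to treat $\ell\le n$. Fix $v$ and $\ell$, and run the backward BFS to depth $\ell$, with levels $Z_0,\dots,Z_\ell$. *Mark* a discovered node if it is a seed, lies in $Z_\ell$, or has a live incoming edge that is not a tree edge.

Every activated node of the ball has a marked descendant, possibly itself. To see this, follow a live path from a seed backward. Each step from an unmarked node goes to one of its children.

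Let $j=\lceil\sqrt\ell\rceil$, and let $X$ count the BFS nodes whose subtree has height at least $j$. Any other activated node is fewer than $j$ steps above a marked node. Hence the number of activated nodes is at most

$$X+j\cdot(\text{number of marked nodes}). \tag{2}$$

*Marked nodes.* Let $Y_i$ be the sum of $|Z_i|$, the number of seeds in levels less than $i$, and the number of live non-tree edges entering those levels. Then $Y_0=1$, and at most $Y_\ell$ nodes are marked. If $\xi_u$ counts the live incoming edges of $u$, then

$$Y_{i+1}=Y_i+\sum_{u\in Z_i,\ u\text{ not a seed}}(\xi_u-1).$$

Given the search so far, these $\xi_u$ are independent and satisfy $\mathbb E(1+x)^{\xi_u}\le e^x$ for $x\ge0$. As $Y_i\ge|Z_i|$, the conditional expectation of $(1+x)^{Y_{i+1}}$ is at most $e^{xY_i}$.

Put $x_0=1/(4\ell)$ and $x_{i+1}=e^{x_i}-1$. Since $e^x-1\le x+x^2$ on $[0,1]$, induction gives $x_i\le x_0+i/(4\ell^2)\le1/(2\ell)$ for $i\le\ell$. Therefore $\mathbb E(1+x_0)^{Y_\ell}\le1+x_\ell\le2$. By Markov's inequality, $Y_\ell\le40\,\ell\ln n$ except with probability $2n^{-5}$.

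*Tall subtrees.* Let $X_i(u)$ count the nodes of $\Gamma(u)$ at depth less than $i$ whose subtree has height at least $j$. Under the coupling, $X\le X_\ell(v)$. Put $\lambda=\ell^{-3/2}/64$ and $m_i=\max_u\mathbb E e^{\lambda X_i(u)}-1$, so that $m_0=0$.

Let $I$ indicate that $\Gamma(u)$ has height at least $j$. Let $\Pi$ be the product of $e^{\lambda X_i}$ over the subtrees of the root's children. If $I=0$ then $\Pi=1$, so

$$e^{\lambda X_{i+1}(u)}-1=e^\lambda(\Pi-1)+(e^\lambda-1)I.$$

We have $\mathbb E\Pi\le\prod_e(1+p_em_i)\le e^{m_i}$, and $\mathbb EI\le4/j$ by Lemma 3.2. Whenever $m_i\le1/(4\ell)$, it follows that

$$m_{i+1}\le m_i+m_i^2+4\lambda m_i+\frac{8\lambda}{j}\le m_i+\frac1{4\ell^2}.$$

By induction $m_\ell\le1/(4\ell)$. Thus $X\le320\,\ell^{3/2}\ln n$ except with probability $2n^{-5}$.

Substitute both bounds into (2), use $j\le2\sqrt\ell$, and take a union bound over at most $n^2$ pairs $(v,\ell)$. □

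**Separated branches.** Next we show that a branch of the diffusion cannot stay narrow for long. The key is a strengthening of Jensen's inequality for the square root. Set $c=1/129$.

**Lemma 3.4.** *Let $\xi_e$ be finitely many independent Bernoulli variables with means $p_e\in(0,1/2]$, and let $a_e\ge0$. Put $W=\sum_e\xi_ea_e$ and $Q=\sum_e\xi_ea_e^2$. Then*

$$\mathbb E\,(W^2+cQ)^{1/4}\le(\mathbb EW)^{1/2}.$$

*Proof.* The case $\mathbb EW=0$ is trivial, so rescale to $\mathbb EW=1$. Let $\kappa=\mathbb E(\sqrt W-1)^2=2-2\,\mathbb E\sqrt W$, and let $W_e=W-\xi_ea_e$. The standardized variables $\xi_e$ are orthonormal, so Bessel's inequality gives

$$\kappa\ge\sum_ep_e(1-p_e)\Big(\mathbb E\big[\sqrt{W_e+a_e}-\sqrt{W_e}\big]\Big)^2.$$

The function $x\mapsto\sqrt{x+a_e}-\sqrt x$ is convex and nonincreasing, and $\mathbb EW_e\le1$. The inner expectation is thus at least $\sqrt{1+a_e}-1$, which is at least $a_e/4$ when $a_e\le4$. Hence $\sum_{a_e\le4}p_ea_e^2\le32\kappa$.

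If $W\in[1/4,4]$, then $QW^{-3/2}\le8\sum_{a_e\le4}\xi_ea_e^2$. For all other $W>0$, the bound $Q\le W^2$ gives $QW^{-3/2}\le\sqrt W\le2(\sqrt W-1)^2$. Defining $QW^{-3/2}=0$ when $W=0$, we obtain $\mathbb E[QW^{-3/2}]\le258\kappa$. Finally,

$$\mathbb E(W^2+cQ)^{1/4}\le\mathbb E\sqrt W+\frac c4\,\mathbb E[QW^{-3/2}]\le1-\frac\kappa2+\frac{258c\kappa}{4}=1.\qquad\square$$

Call pairs $(x_1,y_1),\dots,(x_D,y_D)$ *$\ell$-separated* if $\mathrm{dist}(x_i,y_i)=2\ell$ for all $i$ and $\mathrm{dist}(x_j,y_i)>2\ell$ for all $j\ne i$. Let $n_\ell$ be the number of activated $\ell$-deep nodes.

**Lemma 3.5.** *With probability at least $1-2n^{-3}$, the following holds for all $\ell$. Every $\ell$-separated family whose nodes $x_i$ are activated has size $D=O(n_\ell\ln n/\ell^2)$.*

*Proof.* Fix $\ell\le n$ and any $D$ pairs of nodes. For $0\le t\le2\ell$, define the *cells*

$$F^i_t=\{u:\mathrm{dist}(x_i,u)=t,\ \text{and }\mathrm{dist}(x_j,u)>t\text{ for all }j\ne i\}.$$

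The cells are pairwise disjoint. Every node of $F^i_{t+1}$ has a live incoming edge from $F^i_t$, namely the last edge of a shortest path from $x_i$.

Let $\pi^i_t(u)$ be the sum, over all walks in $H$ of length $2\ell-t$ from $u$ to $y_i$, of the product of their edge probabilities. This quantity is deterministic. Because incoming probabilities sum to at most $1$, we have $\sum_u\pi^i_t(u)\le1$. Define

$$W^i_t=\sum_{u\in F^i_t}\pi^i_t(u),\qquad \Phi_t=\prod_{i=1}^D\Big[(W^i_t)^{1/2}\prod_{\tau=1}^t\Big(1+\frac c{|F^i_\tau|}\Big)^{1/4}\Big],$$

where the factor for an empty cell is taken to be $1$. Then $\Phi_0\le1$.

We claim that $\Phi_t$ is a supermartingale. Condition on the states of the edges leaving nodes at distance less than $t$ from $\{x_1,\dots,x_D\}$. This determines all cells up to time $t$ and leaves the edges out of each $F^i_t$ unexamined.

For a fixed $i$, give each edge $e=\langle u,u'\rangle$ with $u\in F^i_t$ the weight $a_e=\pi^i_{t+1}(u')$. Form $W$ and $Q$ from these edges as in Lemma 3.4. Splitting walks at their first edge shows that $\mathbb EW=W^i_t$. Each node of $F^i_{t+1}$ is the head of one of these edges that is live, so $W^i_{t+1}\le W$. If that cell is nonempty, Cauchy–Schwarz also gives $(W^i_{t+1})^2/|F^i_{t+1}|\le Q$. Consequently,

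$$(W^i_{t+1})^{1/2}\Big(1+\frac c{|F^i_{t+1}|}\Big)^{1/4}\le(W^2+cQ)^{1/4}.$$

For different $i$, the right-hand sides depend on disjoint sets of edges. They are thus conditionally independent, and Lemma 3.4 proves the claim.

By Markov's inequality, $\Phi_{2\ell}\le n^{6D}$ except with probability $n^{-6D}$. This holds for all choices of $\ell$, $D$ and the pairs at once, except with probability $\sum_{D\ge1}n^{1+2D-6D}\le2n^{-3}$.

On that event, consider an $\ell$-separated family. Then $y_i\in F^i_{2\ell}$, so $W^i_{2\ell}=1$ and no cell is empty. Taking logarithms in $\Phi_{2\ell}\le n^{6D}$ gives

$$\sum_{i=1}^D\sum_{t=1}^{2\ell}\frac1{|F^i_t|}=O(D\ln n).$$

If the $x_i$ are activated, the $D\ell$ cells with $\ell<t\le2\ell$ consist of activated $\ell$-deep nodes. Their sizes therefore sum to at most $n_\ell$. Cauchy–Schwarz now yields $(D\ell)^2\le n_\ell\cdot O(D\ln n)$. □

*Proof of Theorem 3.1.* Suppose that the events of Lemmas 3.3 and 3.5 hold, and let $|U|\le r$. Let $A_i$ be the set of activated nodes of $H$ whose distance to $\mathrm{root}(U)$ is $i$. Then $\mathrm{cost}(U)\le\sum_i|A_i|$. A shortest path from $A_i$ to $\mathrm{root}(U)$ passes through $A_{i-1},\dots,A_0$.

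For each $\ell$, choose an inclusion-minimal set $U_\ell\subseteq A_\ell$ such that every $x\in A_{3\ell}$ has $\mathrm{dist}(x,y)=2\ell$ for some $y\in U_\ell$. By minimality, each $y\in U_\ell$ is the only such choice for some $x\in A_{3\ell}$. By the triangle inequality, no distance from $A_{3\ell}$ to $A_\ell$ is less than $2\ell$. These pairs $(x,y)$ are therefore $\ell$-separated, and Lemma 3.5 gives $|U_\ell|=O(n_\ell\ln n/\ell^2)$.

The balls of radius $5\ell$ around $U_\ell$ cover all $A_i$ with $3\ell\le i<6\ell$. For any integer $L\ge1$, the balls of radius $3L$ around $\mathrm{root}(U)$ cover all $A_i$ with $i<3L$. By Lemma 3.3,

$$\mathrm{cost}(U)=O\Big(rL^{3/2}\ln n+\ln^2n\sum_{\ell\in\{L,2L,4L,\dots\}}\frac{n_\ell}{\sqrt\ell}\Big). \tag{3}$$

For (a), we may assume $r\le n$. Lemma 3.2 gives $\mathbb En_\ell\le4n/\ell$, so the sum in (3) has expectation $O(n/L^{3/2})$. Take $L=\lceil(n\ln n/r)^{1/3}\rceil$. The exceptional event adds at most $n\cdot6n^{-3}$ to the expectation.

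For (b), use $n_\ell\le n_{\mathcal T}$, so the sum is $O(n_{\mathcal T}/\sqrt L)$. For nonempty $U$, take $r=|U|\le n_{\mathcal T}$ and $L=\lceil(n_{\mathcal T}\ln n/r)^{1/2}\rceil$. □

## 4 Auditing with Provable Guarantees

### 4.1 The Audit-App Algorithm

Audit-App samples candidates for every seed and then traces them together. It needs neither the edge probabilities nor the tie-breaking probabilities.

**Algorithm 2: Audit-App**

1. Compute $C_s$ and $b_s$ for each $s\in S_T$. Set $\theta=\lceil\ln(2/\delta)/(2\epsilon^2)\rceil$.
2. For each $s$ with $b_s>0$, draw $v_{s,1},\dots,v_{s,\theta}$ independently from $C_s$, choosing $v$ with probability $w_v/b_s$.
3. Run Trace on the set of all drawn nodes.
4. Return $\hat\sigma(s)=\frac{b_s}{\theta}\sum_{i=1}^{\theta}\sigma_\omega(s,v_{s,i})/w_{v_{s,i}}$, or $0$ if $b_s=0$.

### 4.2 Theoretical Analysis

**Theorem 4.1.** *Audit-App satisfies (1) on every network, even conditionally on the cascade. On a normalized network, its expected number of audits is*

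$$O\Big(\frac{\sqrt{kn\ln(2/\delta)}}{\epsilon}\,\ln^{3/2}n\Big).$$

*On such a network, with probability at least $1-6n^{-3}$, the number of audits is also $O\big((k\theta)^{1/4}n_{\mathcal T}^{3/4}\ln^{7/4}n\big)$.*

*Proof.* Fix $\omega$. If $b_s=0$, the output is exact. Otherwise the $\theta$ summands in Step 4 are independent, lie in $[0,1]$, and have mean $\sigma_\omega(s)/b_s$. Hoeffding's inequality [6] bounds the failure probability by $2e^{-2\theta\epsilon^2}\le\delta$. The audit bounds follow from Theorem 3.1 with $r=k\theta$. □

**Remark.** The analysis also applies to MCA itself, where no audits are available. Replace each audit by a draw from the conditional law of the parent set given $\mathcal T$. By Lemma 2.2, tracing one sampled candidate then gives an unbiased estimate of $\mathbb E[\sigma_\omega(s)\mid\mathcal T]$ with range $[0,b_s]$. The observation and the resampled cascade have the same joint law as $(\mathcal T,\omega)$. On normalized networks, one such sample for one seed therefore draws $O(\sqrt n\,\ln^{3/2}n)$ parent sets in expectation, averaged over $\mathcal T$. By comparison, one sample of [14] serves all seeds and draws a parent set for every activated non-seed node.

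## 5 A Matching Lower Bound

**Theorem 5.1.** *There are absolute constants $\epsilon_0,C>0$ with the following property. Let $k\ge2$, $0<\epsilon\le\epsilon_0$ and $n\ge Ck/\epsilon^2$. There is a weighted cascade network with $n$ nodes, $k$ truth seeds, one misinformation seed and fair tie-breaking, on which every algorithm satisfying (1) with $\delta=1/3$ makes $\Omega(\sqrt{kn}/\epsilon)$ audits in expectation. This holds for all $\Delta>\Lambda\ge0$.*

### 5.1 Construction

We build a gadget with at most $h^3$ nodes in which one seed's credit depends on a rare edge. Typically, an audit finds such an edge with probability only $O(h^{-3/2})$.

Let $h=KL$, where $K$ is a large integer constant and $L$ is a large integer. The gadget is attached to a *studied* truth seed $s$, a background truth seed $s_0$, and the misinformation seed. It has three parts.

- **Layers.** There are layers $V_1,\dots,V_{2L+1}$ of $h^2$ nodes each. The seed $s_0$ points to all of $V_1$, and every node of $V_t$ points to every node of $V_{t+1}$.
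- **Supply paths.** There are $h$ disjoint paths of $L$ relays each. One starts from $s$ and the others from $s_0$. The $t$-th relay of each path points to all of $V_{t+1}$. We call these edges into the layers *supply edges*, and call them *special* if they leave the path of $s$. The nodes of $V_2,\dots,V_{L+1}$ are *supplied*.
- **Outlets.** A path of $2L+1$ relays starts from the misinformation seed. Fix distinct $v_1,\dots,v_h\in V_{2L+1}$. For each $i$, an outlet $z_i$ has two incoming neighbors: $v_i$ and the last relay of that path.

Assign weighted cascade probabilities. Supplied nodes have in-degree $h^2+h$, and nodes in later layers have in-degree $h^2$. An activated node of $V_t$ has timestamp $t$ and carries $T$. Every live edge out of an activated node belongs to the cascade.

The only candidates of $s$ are outlets $z_i$ with $v_i$ activated. Such a $v_i$ is $L$-deep in $H$. By Lemma 3.2, the gadget adds at most $h\cdot(4/L)\Delta=4K\Delta$ to $\mathbb E\,b_s$.

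For $I\subseteq[h]=\{1,\dots,h\}$, let $A(I)$ be the set of layer nodes with a live path, possibly of length zero, to $\{v_i:i\in I\}$. Let $N_u$ count the live supply edges into $u$, and put $N(I)=\sum_{u\in A(I)}N_u$. Let $J$ be the set of indices $i$ such that both edges into $z_i$ are live and $z_i$ has label $T$. The total credit $\Sigma$ of $s$ in the gadget satisfies

$$\begin{aligned}\Sigma&\ge\Delta/2&&\text{if some special edge into }A(J)\text{ is live},\\ \Sigma&=0&&\text{if no special edge into }A([h])\text{ is live}.\end{aligned} \tag{4}$$

Indeed, in the first case some outlet adopts $T$, lies in $R_\omega(S_M)$, and gives its credit to $s$, shared at most with $s_0$. In the second case $s$ reaches no outlet.

### 5.2 Theoretical Analysis

Call the gadget *dense* if each of $V_1,\dots,V_L$ has at least $h^{3/2}$ activated nodes. Call it *good* if it is dense, $N(J)\ge L/64$, and $N([h])\le h/2$.

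**Lemma 5.2.** *There are constants $K$ and $L_0$ such that, for all $L\ge L_0$, the gadget is good with probability at least $0.99$.*

*Proof.* We use the inequality $1-(1-1/d)^y\ge y/d-y^2/(2d^2)$.

*Density.* All of $V_1$ is activated. Suppose that $t<L$ and $V_t$ has at least $h^{3/2}$ activated nodes. Put $y=h^{3/2}+h$ and $d=h^2+h$. The number of activated nodes in $V_{t+1}$ dominates a binomial variable with mean

$$h^2\Big(\frac yd-\frac{y^2}{2d^2}\Big)=h^{3/2}+\frac h2-O(\sqrt h).$$

By a Chernoff bound, it falls below $h^{3/2}$ with probability $e^{-\Omega(\sqrt h)}$. Thus density fails with probability at most $Le^{-\Omega(\sqrt h)}$.

*Backward population.* Fix $I$, and let $Z_j=|A(I)\cap V_{2L+1-j}|$ for $0\le j\le2L$. Reveal the edges between layers from the last layer backward. Given the past, $Z_{j+1}$ is binomial with $h^2$ trials and success probability $1-(1-1/d)^{Z_j}$, where $d\in\{h^2,h^2+h\}$. Its conditional variance is at most $Z_j$, and its conditional mean $\mu_j$ satisfies

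$$0\le Z_j-\mu_j\le\frac{Z_j}h+\frac{Z_j^2}{2h^2}.$$

Hence $\mathbb EZ_j\le h$ and $\mathbb EZ_j^2\le h^2+jh\le2h^2$. The total drift $\sum_j(Z_j-\mu_j)$ has expectation at most $4L$. The martingale with increments $Z_{j+1}-\mu_j$ has final variance at most $2Lh$. By the Markov and Kolmogorov inequalities, both stay within $h/64$ except with probability $O(1/K)$. In that case $Z_j\ge|I|-h/32$ for all $j$.

*Supply edges.* The set $J$ is independent of the edges into the layers, and $|J|$ is binomial with mean $h/8$. So $|J|\ge3h/32$ except with probability $O(1/h)$. Except with a further probability $O(1/K)$, the set $A(J)$ then has at least $Lh/16$ supplied nodes.

The supply edges are independent of the sets $A(I)$. Given such an $A(J)$, the variable $N(J)$ is therefore binomial with mean at least $L/32$. It falls below $L/64$ with probability $O(1/L)$.

Finally, $\mathbb EN([h])\le Lh\cdot h/(h^2+h)\le L$, so $N([h])>h/2$ with probability at most $2/K$. Choose $K$ and then $L_0$ sufficiently large. □

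We also use the Kolmogorov–Rogozin inequality [12] in the following form. Suppose that each of $m$ independent real variables lies in any given closed interval of length $\lambda$ with probability at most $1-\beta$. Then their sum lies in any such interval with probability $O(1/\sqrt{\beta m})$. Adding further independent summands preserves this bound.

*Proof of Theorem 5.1.* Fix $K$ and $L_0$ from Lemma 5.2. Let $g=\lceil\gamma/\epsilon^2\rceil$, where $\gamma>0$ is a constant chosen below. Give each of $k-1$ studied seeds its own $g$ gadgets. All gadgets share $s_0$ and the misinformation seed, and have disjoint non-seed nodes.

Let $h$ be the largest multiple of $K$ with $(k-1)gh^3\le n/2$. For $C$ sufficiently large, we have $L\ge L_0$ and $(k-1)gh^3\ge n/16$. Each gadget has at most $h^3$ nodes, so we can add isolated nodes to reach exactly $n$.

Fix a studied seed $s$, and let $B_s$ be the expected number of audits in its gadgets. We may assume that no node is audited twice. We will show that (1) fails for $s$ if

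$$B_s\le\frac{gh^{3/2}}{25800K}. \tag{5}$$

*Audits find few supply edges.* Density is determined by $\mathcal T$. In a dense gadget, an activated supplied node has in-degree $d=h^2+h$ and has $y$ activated incoming neighbors, where $h^{3/2}\le y\le d$. By Lemma 2.2, given $\mathcal T$, the algorithm's coins and all earlier answers, each of its supply edges is live with probability

$$\frac{1/d}{1-(1-1/d)^y}\le\frac2y\le2h^{-3/2}.$$

An audit in a dense gadget thus reveals, in expectation, at most $2h^{-1/2}$ live supply edges and at most $2h^{-3/2}$ live special edges.

Call a dense gadget *spoiled* if its audits reveal a live special edge or at least $L/128$ live supply edges. Under (5), the expected number of spoiled gadgets of $s$ is at most

$$B_s\Big(2h^{-3/2}+\frac{128}L\cdot2h^{-1/2}\Big)\le258KB_sh^{-3/2}\le\frac g{100}.$$

By Lemma 5.2 and Markov's inequality, with probability at least $0.96$, at least $g/2$ gadgets of $s$ are good and unspoiled. Since $\mathbb E\,b_s\le4Kg\Delta$, we also have $b_s\le100Kg\Delta$ with probability at least $0.96$.

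*The contribution remains uncertain.* Condition on all labels, all non-supply edges, all counts $N_u$, the algorithm's coins, and its audit answers. This fixes $\mathcal T$, $b_s$, $\hat\sigma(s)$, and which gadgets are good or spoiled.

At the unaudited supplied nodes, the sets of live supply edges remain independent and uniform among sets of size $N_u$. The special edge into such a node is therefore live with probability $N_u/h$, and the credits of different gadgets are independent. In a good unspoiled gadget, the unaudited nodes of $A(J)$ have $\sum N_u\ge L/128$. By (4),

$$\Pr[\Sigma=0]\ge1-\frac{N([h])}h\ge\frac12,\qquad\Pr[\Sigma\ge\Delta/2]\ge1-e^{-1/(128K)}=:\beta.$$

Hence $\Sigma$ lies in any interval of length $\Delta/4$ with probability at most $1-\beta$.

When $b_s\le100Kg\Delta$, the interval $\hat\sigma(s)\pm\epsilon b_s$ is covered by at most $800K\epsilon g+1$ intervals of length $\Delta/4$. Since $K$ and $\beta$ are absolute constants, the Kolmogorov–Rogozin inequality bounds the overall success probability by

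$$0.08+O\Big(\epsilon\sqrt g+\frac1{\sqrt g}\Big)=0.08+O\Big(\sqrt\gamma+\epsilon+\frac\epsilon{\sqrt\gamma}\Big).$$

Choosing $\gamma$ and then $\epsilon_0$ sufficiently small makes this less than $2/3$.

A correct algorithm must therefore violate (5) for every studied seed. Summing over these seeds, its cost is

$$\Omega\big((k-1)gh^{3/2}\big)=\Omega\big(\sqrt{(k-1)g\,n}\big)=\Omega(\sqrt{kn}/\epsilon).\qquad\square$$

## 6 Related Work

*Contribution analysis.* Zhu et al. [15] studied the contributions of influencers given the outcome of a single campaign. Wang et al. [14], the closest work, treated competing campaigns, and we use their contribution metric, their bound $b_s$ and their factorization. Shen et al. [13] study Shapley attribution before a campaign is run. These works estimate expectations over cascades. Our target is the contribution in the cascade that occurred, and we know of no earlier sublinear bound on the private data needed to estimate it.

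*Costly network information.* Eckles et al. [4] bound the number of queries needed to choose seeds, and Liu et al. [10] study that choice under differential privacy. Fu et al. [5] study the computation of cheap adaptive edge-testing strategies for connectivity in a given uncertain graph. Searching backward from random targets is the reverse sampling idea of Borgs et al. [2]. Our contribution is its analysis for targets selected after the diffusion, together with the lower bound.

*Critical percolation.* Nachmias and Peres [11] obtained the scales $n^{2/3}$ for component size and $n^{1/3}$ for diameter in undirected graphs of maximum degree $d\ge3$ with edge probability at most $1/(d-1)$. Lemonnier et al. [9] bound the expected reach of $r$ fixed nodes by $O(r^{1/3}n^{2/3})$ under a spectral criticality condition, which weighted cascade networks need not satisfy. Theorem 3.1 reaches the smaller scale $\sqrt{rn}$ by counting only activated ancestors, and it allows directed graphs and targets that depend on the outcome.

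Several ingredients of our proof have precedents. Lemma 3.2 is a version of Kolmogorov's survival estimate for critical branching processes. Counting deep nodes and excluding long sequences of thin levels are ideas from [11]. Addario-Berry [1] controls the height of Galton–Watson trees through sums of reciprocal population sizes. Taking a fractional power of a nonnegative martingale is classical; see, for example, [7]. Lemma 3.5 combines these ideas for many interacting branches in an arbitrary normalized network.

## 7 Conclusion and Future Work

We asked how much private data is needed to pay influencers for what they actually achieved. For weighted cascade networks, error $\epsilon b_s$ and success probability $2/3$, the worst-case expected number of audits is $\sqrt{kn}/\epsilon$ up to a factor $O(\ln^{3/2}n)$, throughout the parameter range of Theorem 5.1.

Three questions remain. The first is whether the logarithmic gap can be closed. The second is whether the exponent $3/4$ in terms of the number of activated users is optimal. The third is whether undirected weighted cascade networks need fewer audits, since our lower bound uses a directed construction.
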